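# The Number of Lipschitz Evading Maneuvers Needed For Fixed-Wing Collision Avoidance Below the Turning Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the safe set of $k$ fixed-wing aircraft can be enlarged by switching among evading maneuvers. We use the kinematic model of Squires et al., in which identical vehicles command speed, turn rate, and climb rate. Their shared turn certifies every state whose pairwise distances are at least $4r+D_s$, where $r$ is the minimum turning radius and $D_s$ is the safety distance. We allow any library of locally Lipschitz maneuvers, each depending on the state of the whole fleet. We show that $\lfloor k/2\rfloor$ maneuvers cannot lower this spacing at all, and that $k-1$ maneuvers cannot lower it below $r$. Both counts are sharp. With more than $k/2$ maneuvers the spacing drops, provided $r\ge 6D_s$ and a modest climb rate is available. With $k$ maneuvers, a positive climb rate, and $r/D_s$ large, it drops to $O(\sqrt{rD_s})$, uniformly in $k$. For variable-speed flight at a common altitude, the number of maneuvers needed for the spacing to vanish with $D_s$ lies between $3k-20$ and $3k-2$.

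## I. Introduction

A fixed-wing aircraft cannot stop, so a safety guarantee must rest on some motion that the fleet can continue forever. Squires, Pierpaoli, Konda, Coogan, and Egerstedt [1] turn such a motion into barrier functions. Given a locally Lipschitz evading maneuver, they call a state safe when the maneuver keeps all vehicles apart from that state on. If every pair shares the maneuver, the barrier constraints are jointly feasible and can be enforced without exchanging control inputs. Their main example, a level turn, certifies all states with pairwise distances at least $4r+D_s$, and this distance reappears as a sensing range in [2]. For the vehicles simulated in [1], it is about 269 meters when $D_s$ is 5 meters.

A natural way to reduce this margin is to keep several maneuvers and take the union of their safe sets. Rabiee and Hoagg [3] combine backup controllers through a soft maximum, Ong et al. [4] aggregate their safe sets under input constraints, and Jiang and Clark [5] verify rules for switching between barrier functions. These methods take the library as given and do not say how large it must be.

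Limits on continuous controllers have also been studied. Passing an obstacle calls for a discrete choice of side [6]. Kvalheim and Koditschek [7] and de Sa and Ames [8] give necessary conditions for one controller to keep a compact set with nonzero Euler characteristic invariant. Closest to our question is topological complexity [9], which counts the continuous rules that a motion planner needs. For $k$ point robots the count is $2k-2$ in the plane and $2k-1$ in space [10]. That count comes from having to reach a goal, since such robots stay safe with a single rule, namely standing still. Our vehicles have no goal, and the obstruction comes from their actuator limits.

This paper determines how many maneuvers are needed to improve on [1]. Let $R(k,m)$ be the best spacing that $m$ locally Lipschitz maneuvers can certify for $k$ vehicles. The contributions are as follows.

1. If $m\le k/2$, then $R(k,m)=4r+D_s$ (Theorem 1). Equality fails for every larger $m$ when $r\ge 6D_s$ and the climb and turn limits satisfy $\zeta_{max}\ge\omega_{max}D_s/3$ (Theorem 4).
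2. If $m\le k-1$, then $R(k,m)\ge r$, however small $D_s$ is and however fast the vehicles climb (Theorem 2).
3. If $\zeta_{max}>0$ and $r/D_s$ is large, then $R(k,k)=O(\sqrt{rD_s})$, with constants depending only on $v_{min}/\zeta_{max}$ (Theorem 3). Spacing $O(kD_s)$ is attained with explicit smooth barrier functions (Proposition 1).
4. At a common altitude, with $v_{min}<v_{max}$ and $k$ fixed, the least $m$ for which the spacing tends to zero with $D_s$ lies between $3k-20$ and $3k-2$ (Theorems 5 and 6).

The lower bounds assign one obstruction to each member of a cover, in the manner of the cup-length bounds in [9]. The staggered intervals in Proposition 1 and Theorem 6 are the covering device of Kolmogorov and Ostrand [11]. The inversion step in Theorem 3 uses monotonicity in the manner of Minty [12].

Section II states the problem. Section III proves the lower bounds, and Section IV constructs libraries that meet the two counts. Section V treats flight at a common altitude. Section VI evaluates the bounds for the vehicles of [1], and Section VII closes with open questions.

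## II. BACKGROUND AND PROBLEM STATEMENT

There are $k\ge2$ vehicles. Vehicle $i$ has horizontal position $p_i\in\mathbb R^2$, heading $\theta_i\in\mathbb R$, and altitude $z_i$. As in [1],

$$\dot p_i=v_i\,e(\theta_i),\qquad \dot\theta_i=\omega_i,\qquad \dot z_i=\zeta_i,$$

where $e(\theta)=(\cos\theta,\sin\theta)$ and

$$0<v_{min}\le v_i\le v_{max},\qquad |\omega_i|\le\omega_{max},\qquad |\zeta_i|\le\zeta_{max}.$$

Heading $0$ is called east. Let $U$ be the box of joint inputs, and write

$$P_i=(p_i,z_i),\quad n(\theta)=e(\theta+\pi/2),\quad r=\frac{v_{min}}{\omega_{max}},\quad \nu=\frac{v_{max}}{v_{min}}.$$

For a joint state $x$, let $\operatorname{sep}(x)=\min_{i\ne j}|P_i-P_j|$.

An *evading maneuver* is a locally Lipschitz map $\gamma:\mathbb R^{4k}\to U$. Its trajectory $\hat x(\tau)$ from $x$ exists for all time and is continuous in $(\tau,x)$. The barrier functions of [1] are $h^{ij}(x)=\inf_{\tau\ge0}|\hat P_i(\tau)-\hat P_j(\tau)|^2-D_s^2$. The intersection of their safe sets is

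$$\mathcal C(\gamma)=\{x:\operatorname{sep}(\hat x(\tau))\ge D_s\text{ for all }\tau\ge0\}.$$

**Definition 1.** A library $\gamma^1,\dots,\gamma^m$ *certifies spacing $L$* if every state with $\operatorname{sep}(x)\ge L$ lies in some $\mathcal C(\gamma^l)$. The infimum of such $L$ over all libraries of size $m$ is $R(k,m)$.

With such a library, a supervisor can leave the nominal inputs untouched until two vehicles come within distance $L$, and then select a safe maneuver.

Under the level turn $\gamma_{turn}$, every vehicle applies $(v_{min},\omega_{max},0)$. Vehicle $i$ then circles the center $c_i=p_i+rn(\theta_i)$, and the least horizontal distance between vehicles $i$ and $j$ is

$$g_{ij}=\Big|\,|c_i-c_j|-2r\,\big|\sin\tfrac{\theta_i-\theta_j}{2}\big|\,\Big|. \tag{1}$$

No vehicle moves more than $2r$ from its starting point, so, as in [2],

$$R(k,m)\le 4r+D_s. \tag{2}$$

We use two classical facts. By Brouwer's theorem, a continuous map of a nonempty closed convex subset of $\mathbb R^n$ into a bounded part of itself has a fixed point. By McShane's theorem [13], a real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space. We write $\operatorname{sat}(s)=\max(-1,\min(1,s))$.

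## III. LOWER BOUNDS ON THE CERTIFIED SPACING

### A. Motivating Example

Consider two vehicles and one maneuver. Let $T=\pi/\omega_{max}$ and $0\le d<D_s$. Fix $P_1$, and regard the initial headings and the offset $\Delta=P_2-P_1$ as unknowns. The map

$$(\theta_1,\theta_2,\Delta)\mapsto\big(\theta_1-\hat\theta_1(T/2),\ \ \theta_2-\hat\theta_2(T/2)+\pi,\ \ \Delta-\hat\Delta(T)+(d,0,0)\big) \tag{3}$$

is continuous. Its image is bounded because the inputs are bounded. At a fixed point,

$$\hat\theta_1(T/2)=0,\qquad\hat\theta_2(T/2)=\pi,\qquad\hat\Delta(T)=(d,0,0),$$

so the maneuver fails. On $[0,T]$ we have $|\hat\theta_1(\tau)|\le\omega_{max}|\tau-T/2|\le\pi/2$. Vehicle 1 therefore moves east by at least

$$v_{min}\int_0^T\cos\big(\omega_{max}(\tau-T/2)\big)\,d\tau=2r,$$

and likewise vehicle 2 moves west by at least $2r$. The vehicles thus started at least $4r+d$ apart.

### B. Libraries of Up to $k/2$ Maneuvers

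A library fails only at a state where all of its members fail. We obtain such a state by giving each maneuver its own pair of vehicles. A superscript $l$ denotes the trajectory under $\gamma^l$.

**Theorem 1.** *If $m\le k/2$, then $R(k,m)=4r+D_s$.*

*Proof.* Fix a library and $0\le d<D_s$. Fix the positions of vehicles $1,3,\dots,2m-1$ and the full states of the vehicles numbered above $2m$. For each $l\le m$, apply (3) to vehicles $2l-1$ and $2l$, using the trajectory of the whole fleet under $\gamma^l$. Together these formulas define one continuous map of $\mathbb R^{5m}$ with bounded image.

At a fixed point every maneuver fails, and each of the $m$ pairs starts at least $4r+d$ apart. Each offset has length at most $d+2T(v_{max}+\zeta_{max})$. If the fixed positions were chosen far enough apart, the state therefore has $\operatorname{sep}\ge4r+d$. Let $d\uparrow D_s$ and use (2). ∎

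### C. Libraries of Up to $k-1$ Maneuvers

To defeat more maneuvers, a vehicle must belong to two pairs, although it has only one heading to adjust. We use a path whose edges are alternately long and short.

**Theorem 2.** *If $m\le k-1$, then $R(k,m)\ge r$.*

*Proof.* By repeating maneuvers, assume $m=k-1$. Assign vehicles $l$ and $l+1$ to $\gamma^l$. Put $T_0=\pi/(6\omega_{max})$ and

$$(b_l,T_l)=(3r,\,4T_0)\ \text{ for odd }l,\qquad (b_l,T_l)=(r,\,2T_0)\ \text{ for even }l.$$

Let $\theta_i^*=0$ for odd $i$ and $\theta_i^*=\pi$ for even $i$. Let $l(i)$ be the odd member of $\{i-1,i\}$, except that $l(k)=1$ when $k$ is odd. Under $\gamma^l$, let $q_l(\tau)$ be the eastward displacement of the odd-numbered vehicle of pair $l$ plus the westward displacement of the even-numbered one.

Fix $P_1=0$. The unknowns are the headings, the offsets $\Delta_l=P_{l+1}-P_l$, and times $\tau_l\in[0,T_l]$. Consider the map

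$$\begin{aligned}
\theta_i&\mapsto\theta_i-\hat\theta_i^{\,l(i)}(T_0)+\theta_i^*,\\
\Delta_l&\mapsto\Delta_l-\hat\Delta_l^{\,l}(\tau_l),\\
\tau_l&\mapsto\text{the point of }[0,T_l]\text{ nearest to }\tau_l+(b_l-q_l(\tau_l))/v_{min}.
\end{aligned}$$

It is continuous with bounded image, so it has a fixed point. There $\hat\theta_i^{\,l(i)}(T_0)=\theta_i^*$ and $\hat\Delta_l^{\,l}(\tau_l)=0$. Hence every maneuver leads to a collision.

We next show that $q_l(T_l)\ge b_l$. For odd $l$, both headings are within $\omega_{max}|\tau-T_0|$ of their targets at time $\tau$. Thus

$$q_l(T_l)\ge2r\big(\sin\tfrac\pi6+\sin\tfrac\pi2\big)=3r.$$

For even $l$, we use that every initial heading is within $\pi/6$ of its target. At time $\tau$ it is within $\pi/6+\omega_{max}\tau$ under any maneuver. Thus

$$q_l(T_l)\ge2r\big(\sin\tfrac\pi2-\sin\tfrac\pi6\big)=r.$$

The fixed point cannot have $\tau_l=0$, since $q_l(0)=0<b_l$. If $0<\tau_l<T_l$, it gives $q_l(\tau_l)=b_l$. If $\tau_l=T_l$, it gives $q_l(T_l)\le b_l$, so equality holds again.

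The even-numbered vehicle of pair $l$ therefore starts exactly $b_l$ east of the odd-numbered one. The east coordinates of vehicles $1,2,3,\dots$ are

$$0,\ 3r,\ 2r,\ 5r,\ 4r,\ 7r,\ 6r,\ \dots$$

These are distinct multiples of $r$, so the state has $\operatorname{sep}\ge r$. ∎

*Remark 1.* In [1] a maneuver may be defined only on an open set. This does not weaken the bounds. The proofs above, and that of Theorem 5, find a state from which every maneuver brings two vehicles within some $d<D_s$ by a fixed time $T$. That state lies in a compact set $X$ of well-separated states that does not depend on the library.

Suppose partially defined maneuvers certified $X$. The open sets from which $\gamma^l$ keeps $\operatorname{sep}>d$ on $[0,T]$ would cover $X$, and so would compact subsets of them. Blend each $\gamma^l$ into a constant input away from the arcs of duration $T$ that start in its compact subset. The resulting globally defined maneuvers contradict those proofs. The lower bounds thus apply to any union of $m$ safe sets, each kept invariant by a locally Lipschitz controller on a neighborhood, however their barrier functions were found.

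## IV. CONSTRUCTION OF MANEUVER LIBRARIES

In this section $\zeta_{max}>0$. Every maneuver flies the level turn horizontally, and only the climb rates differ.

### A. Motivating Example

Give each vehicle its own flight levels, measured from vehicle 1. Between two of its levels, a continuous maneuver must switch from descending to climbing, and near the switch it is too slow to help. If $k$ maneuvers switch in different places, each of the other $k-1$ vehicles spoils at most one of them. This idea yields explicit barrier functions.

**Proposition 1.** *Let $\lambda=2(v_{min}+\zeta_{max})/\zeta_{max}$ and $L>(1+\lambda k)D_s$. There are maneuvers $\gamma^1,\dots,\gamma^k$ and sets $\mathcal C^l\subseteq\mathcal C(\gamma^l)$ that cover $\{\operatorname{sep}\ge L\}$. Each $\mathcal C^l$ is defined by finitely many inequalities $h\ge0$, with $h$ smooth near $\mathcal C^l$. For a linear class $\mathcal K$ function $\alpha$, all of these satisfy $\dot h+\alpha(h)\ge0$ on $\mathcal C^l$ under $\gamma^l$.*

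*Proof.* Take $d>D_s$, $\Pi=kd$, and $0<\eta<(d-D_s)/(2+2\lambda)$, with $d$ so close to $D_s$ that $D_s+\lambda(\Pi+2\eta)\le L$. Put $s_i=z_i-z_1-(i-1)d$. Choose $k$ disjoint open intervals in $(\Pi/2-\eta,\Pi/2+\eta)$, with centers $o_l$ and common width $w$. Let $J_l$ be the $l$th interval repeated with period $\Pi$.

Let $W$ be smooth, even, and convex, with $W(0)=0$ and $W'(s)=1$ for $s\ge\eta$. Let $W_l$ be a smooth $\Pi$-periodic function that equals $W$ on the component of $\mathbb R\setminus J_l$ containing $0$. Maneuver $l$ uses $\zeta_i=-\zeta_{max}\operatorname{sat}(W_l'(s_i))$. In particular $\zeta_1=0$. Define $\mathcal C^l$ by the functions

$$\begin{aligned}
h_i&=\cos(\pi w/\Pi)-\cos\big(2\pi(s_i-o_l)/\Pi\big), &&i\ge2,\\
h_{ij}&=|P_i-P_j|-D_s-\lambda\big(W_l(s_i)+W_l(s_j)\big), &&i<j.
\end{aligned}$$

We have $h_i\ge0$ exactly when $s_i\notin J_l$. When $h_i$ is nonnegative and small, $s_i$ moves away from $J_l$ and $h_i$ increases.

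Suppose all $h_i\ge0$. Then each $W_l(s_i)$ is nonnegative and nonincreasing. It falls at rate $\zeta_{max}$ unless $s_i$ is within $\eta$ of $\Pi\mathbb Z$. Distances fall at rate at most $\lambda\zeta_{max}$. So $\dot h_{ij}\ge0$ unless both $s_i$ and $s_j$ are within $\eta$ of $\Pi\mathbb Z$, and in that case

$$h_{ij}\ge d-D_s-(2+2\lambda)\eta>0.$$

Each function is thus nondecreasing when it is near zero, and its rate is bounded. This gives invariance of $\mathcal C^l$, and the barrier inequality for a steep enough linear $\alpha$.

Finally, let $\operatorname{sep}(x)\ge L$. Each of $s_2,\dots,s_k$ lies in at most one $J_l$, so some $l$ has all $h_i\ge0$. For this $l$ we have $W_l(s_i)\le\Pi/2+\eta$, and hence all $h_{ij}\ge0$. ∎

*Remark 2.* The proof of [1, Theorem 4] shows that the per-vehicle quadratic programs of [1] are feasible wherever one known maneuver satisfies all barrier inequalities. They are therefore feasible on each $\mathcal C^l$.

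### B. A Bound Independent of the Fleet Size

Flight levels require climbs of order $kD_s$, so they are of no use for large fleets. We now let the library decide only who passes above whom. A vehicle leaves its altitude only during an encounter.

**Theorem 3.** *Let $\kappa=\max\{16,\ 4v_{min}/\zeta_{max}\}$ and suppose $r\ge200\kappa D_s$. Then for every $k$,*

$$R(k,k)\le19\sqrt{\kappa rD_s}.$$

*Proof.* Put

$$N=\big\lceil\sqrt{85r/(\kappa D_s)}\big\rceil,\qquad H=\kappa ND_s,\qquad L=2H.$$

Then $NL\ge170r$ and $L\le18.6\sqrt{\kappa rD_s}\le4r/3$. Let $Y$ be the set of states reached under $\gamma_{turn}$ from states with $\operatorname{sep}\ge L$. We write its elements as $y=(p,\theta,w)$ and call $w_i$ the reference altitude.

*Step 1: in $Y$, each vehicle has at most $N$ others at distance less than $L$.* At a given time of the level turn, all vehicles have been displaced horizontally by the same distance $\rho\le2r$. Those now within $L$ of a given point therefore started within $L$ of a horizontal circle of radius $\rho$.

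The open balls of radius $L/2$ about their starting points are disjoint and lie within $3L/2$ of that circle. The volume of this neighborhood increases with $\rho$. At $\rho=2r\ge3L/2$ it is a solid torus. The number of balls is thus at most

$$\frac{2\pi^2(2r)(3L/2)^2}{\pi L^3/6}=\frac{54\pi r}{L}\le N.$$

*Step 2: breaking ties.* Let the $k^2$ numbers $\sigma_i^l$ be $k\varepsilon$ times $1,2,4,\dots,2^{k^2-1}$. Choose $\varepsilon>0$ so that all of them are below $D_s/4$. Define

$$a_{ij}^l=(w_i+\sigma_i^l)-(w_j+\sigma_j^l),\qquad Y^l=\{y\in Y:|a^l_{ij}|\ge\varepsilon\text{ for all }i\ne j\}.$$

Each $Y^l$ is invariant under the level turn. We claim that these sets cover $Y$. Otherwise, at some $y\in Y$, each $l$ has a pair with $|a_{ij}^l|<\varepsilon$. These $k$ pairs, viewed as edges on $k$ vertices, contain a cycle, where a repeated edge counts as a cycle of length two.

Sum the corresponding $a^l_{ij}$ around the cycle. The sum has absolute value below $k\varepsilon$. But the altitudes cancel, leaving $k\varepsilon$ times a signed sum of distinct powers of two. That signed sum is a nonzero integer, which is a contradiction.

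From now on fix $l$ and write $a_{ij}=a_{ij}^l$.

*Step 3: the vertical motion.* With $t_+=\max(t,0)$, let

$$\chi(q)=\big(1-|q|^2/H^2\big)_+^2,\qquad S(a)=\operatorname{sign}(a)\,(1-|a|/H)_+.$$

The gradient of $\chi$ is Lipschitz and has norm at most $2/H$. The function $S$ is odd, $|S|\le1$, and

$$S(a)+a/H\ \text{ is nondecreasing.} \tag{4}$$

Write $\chi_{ij}=\chi(p_i-p_j)$, and define $\Psi(y)=(p,\theta,z)$ on $Y^l$ by

$$z_i=w_i+D_s\sum_{j\ne i}\chi_{ij}S(a_{ij}). \tag{5}$$

When $y$ follows the level turn, $z_i$ changes at the rate

$$Z_i(y)=D_sv_{min}\sum_{j\ne i}S(a_{ij})\,\nabla\chi(p_i-p_j)\cdot\big(e(\theta_i)-e(\theta_j)\big).$$

A nonzero term in either sum requires $|p_i-p_j|<H$ and $|w_i-w_j|<H+D_s/4$. The two vehicles are then less than $L$ apart in $y$. Hence $\Psi(y)=y$ when $\operatorname{sep}(y)\ge L$. By Step 1, each sum has at most $N$ nonzero terms, so

$$|Z_i|\le4ND_sv_{min}/H=4v_{min}/\kappa\le\zeta_{max}.$$

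*Step 4: $\operatorname{sep}(\Psi(y))\ge D_s$.* Only pairs with $|p_i-p_j|<D_s$ need checking. Order such a pair so that $a=a_{ij}>0$. By (5),

$$z_i-z_j=w_i-w_j+2D_s\chi_{ij}S(a)+D_s\sum_{t\ne i,j}\big[\chi_{it}S(a_{it})-\chi_{jt}S(a_{jt})\big].$$

At most $2N$ brackets are nonzero. We have $|\chi_{it}-\chi_{jt}|\le2D_s/H$ and $a_{it}-a_{jt}=a$, so by (4) each bracket is at least $-(2D_s+a)/H$. Also $\chi_{ij}\ge1-2D_s/H\ge7/8$. Since $\kappa\ge16$,

$$z_i-z_j\ \ge\ \Big(a-\frac{D_s}4\Big)+\frac74D_s\Big(1-\frac aH\Big)-\frac{4D_s+2a}{\kappa}\ \ge\ \frac54D_s.$$

*Step 5: the motion is generated by a Lipschitz feedback.* We show that $\Psi$ has a Lipschitz inverse. Take $y,y'\in Y^l$, and put $\delta=w-w'$ and $\bar\chi_{ij}=\min(\chi_{ij},\chi'_{ij})$. Replacing $\chi_{ij}$ and $\chi'_{ij}$ by $\bar\chi_{ij}$ in (5) changes $z-z'$ by at most $K|p-p'|$, for a constant $K$ independent of $y$ and $y'$. Since $S$ is odd,

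$$\langle z-z',\delta\rangle\ge|\delta|^2+D_s\sum_{i<j}\bar\chi_{ij}\big(S(a_{ij})-S(a'_{ij})\big)(\delta_i-\delta_j)-K|p-p'||\delta|.$$

Because $a_{ij}-a'_{ij}=\delta_i-\delta_j$, (4) bounds each summand below by $-(\delta_i-\delta_j)^2/H\ge-2(\delta_i^2+\delta_j^2)/H$. Each index occurs in at most $2N$ nonzero summands. The middle term is therefore at least $-4|\delta|^2/\kappa\ge-|\delta|^2/4$. It follows that

$$\tfrac34|\delta|\le|z-z'|+K|p-p'|,$$

so $\Psi$ is injective with a Lipschitz inverse.

The function $S$ is Lipschitz on $\{|a|\ge\varepsilon\}$, so $Z_i\circ\Psi^{-1}$ is Lipschitz on $\Psi(Y^l)$. Extend it by McShane's theorem and clip it to $[-\zeta_{max},\zeta_{max}]$. Take the result as the climb rate of vehicle $i$ in $\gamma^l$.

Now let $\operatorname{sep}(x)\ge L$. By Step 2, $x\in Y^l$ for some $l$, and by Step 3, $\Psi(x)=x$. By uniqueness of solutions, the trajectory of $\gamma^l$ from $x$ is the image under $\Psi$ of the level turn from $x$. Step 4 gives $x\in\mathcal C(\gamma^l)$. ∎

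*Remark 3.* The index $l$ is the only discrete quantity on which the fleet must agree. Suppose $k$ is a power of two. By Theorem 1, an index of $\log_2k-1$ bits certifies no smaller spacing than the single turn. Under the hypotheses of Theorem 3, one more bit brings the spacing down to order $\sqrt{rD_s}$.

### C. Libraries of More Than $k/2$ Maneuvers

The range of $m$ in Theorem 1 is also exact. Let $\mu=2+\sqrt3$.

**Theorem 4.** *If $m>k/2$ and $\zeta_{max}\ge\omega_{max}D_s/3$, then*

$$R(k,m)\le\sqrt{(\mu r+2D_s)^2+16D_s^2}.$$

*The right side is less than $4r+D_s$ when $r\ge6D_s$.*

*Proof.* Let $L$ exceed the right side. Take a small $\eta>0$ and put $D'=D_s+\eta$. Choose disjoint closed intervals $I_1,\dots,I_m$ of positive length in $(0,\eta)$.

Let $\varphi_l$ equal $-\zeta_{max}$ on $[-D_s,\min I_l]$, equal $\zeta_{max}$ on $[\max I_l,D_s]$, and vanish outside $(-D',D')$. Let $\beta$ equal $1$ on $[0,D_s]$ and $0$ on $[D',\infty)$. Interpolate both linearly. In maneuver $l$, each pair $i<j$ adds $\beta(g_{ij})\varphi_l(z_j-z_i)$ to $\zeta_j$ and subtracts it from $\zeta_i$. The totals are clipped to the input limits. The quantities $g_{ij}$ of (1) are constant along trajectories.

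Let $\operatorname{sep}(x)\ge L$. Call a pair *linked* if initially $g_{ij}<D'$ and $|z_i-z_j|<2D_s+3\eta$. Suppose one vehicle were linked to two others. The altitudes of the three would differ by less than $4D_s+6\eta$. For small $\eta$, all three horizontal distances would then exceed $\mu r+2D'$, contrary to Lemma 1 of the Appendix. So the linked pairs are disjoint, and there are fewer than $m$ of them. Choose $l$ so that no linked pair $i<j$ starts with $z_j-z_i\in I_l$.

Consider the motion in which each linked pair obeys only its own term and all other vehicles hold altitude. In a linked pair, $z_j-z_i$ never moves toward $I_l$ and changes by at most $D_s+2\eta$. Each vehicle thus moves vertically by at most $D_s/2+\eta$. An unlinked pair has $g_{ij}\ge D'$ or keeps $|z_i-z_j|\ge D'$, so it is safe and its term vanishes. This motion is therefore the trajectory of $\gamma^l$.

A linked pair with $g_{ij}\ge D_s$ is safe. Any other linked pair has $|z_i-z_j|\ge D_s$ from time $D'/(2\zeta_{max})$ on. Its horizontal distance starts above $\mu r+2D'$. Before that time it falls by at most $v_{min}D'/\zeta_{max}\le3rD'/D_s$, which is less than $\mu r$ for small $\eta$. Hence $x\in\mathcal C(\gamma^l)$. The last claim of the theorem follows by squaring both sides. ∎

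## V. FLIGHT AT A COMMON ALTITUDE

Now fix $z_i=0$ and $\zeta_i=0$ for all vehicles, and let $R_0(k,m)$ be the corresponding spacing. A collision at some unspecified time is now one scalar condition on the initial state. We show that all but a constant number of the $3k$ coordinates can each be used to defeat a different maneuver.

### A. Lower Bound

**Theorem 5.** *For every $n\ge8$ there is $c>0$, depending only on $n$ and $\nu$, such that*

$$R_0(k,m)\ge cr\quad\text{whenever}\quad m\le(3n-21)\lfloor k/n\rfloor.$$

*In particular, taking $n=k$ covers every $m\le3k-21$.*

*Proof.* First let $k=n$, and assume $m=3n-21$ by repeating maneuvers. Measure lengths in units of $c_0r$ and time in units of $c_0r/v_{min}$. Speeds then lie in $[1,\nu]$ and turn rates are at most $c_0$. We will choose a large $\Lambda\ge2$ and then a small $c_0$.

*The states.* Put $M=n$. Describe each vehicle by a direction and three exponents $(a,b,\xi)$, and set

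$$Y=\Lambda^a,\qquad\Theta=\Lambda^{b-3M},\qquad X=\Lambda^{\xi+3M}.$$

An eastbound vehicle starts at $(-X,-Y)$ with heading $\Theta$. A westbound vehicle starts at $(X,Y)$ with heading $\pi+\Theta$. Six vehicles have fixed exponents:

$$\begin{aligned}
\text{westbound:}\quad&G_1=(-M,-M,0),&&G_2=(-M,0,-M),&&G_3=(-2M,1,-M),\\
\text{eastbound:}\quad&G_4=(M,0,0),&&G_5=(M,-2M,2M),&&G_6=(M,2M,-2M).
\end{aligned}$$

The others are the first $n-6$ terms of the sequence $E_1,V_1,F_1,W_1,E_2,V_2,\dots$ described below.

| Vehicle | Direction | Nominal $(a,b,\xi)$ | Partners | Own terms of $f_{ij}$ |
|---|---|---|---|---|
| $E_t$ | east | $(-t,-t,-t)$ | $G_1,\ G_2,\ W_{t-1}$ | $b-a,\ \ \xi-a,\ \ \xi$ |
| $V_t$ | west | $(M-t,-M,M)$ | $G_4,\ G_5,\ E_t$ | $\xi,\ \ b,\ \ \xi-a$ |
| $F_t$ | east | $(-t,-t,-t-1)$ | $G_1,\ G_3,\ V_t$ | $b-a,\ \ \xi-a,\ \ b$ |
| $W_t$ | west | $(M-t-1,M,-M)$ | $G_4,\ G_6,\ F_t$ | $b,\ \ \xi,\ \ b-a$ |

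Vehicle $E_1$ is fixed at its nominal exponents, and its list of partners is not used. The remaining $n-7$ vehicles are free. Their exponents deviate from nominal by a vector $\delta\in[-\frac14,\frac14]^{m}$. Each free vehicle forms a pair with each of its three partners, all of which fly in the opposite direction. Assign one maneuver to each of these $m$ pairs.

*A linear system.* For each pair let

$$f_{ij}=\max(b_i,b_j)+\max(\xi_i,\xi_j)-\max(a_i,a_j).$$

Since $1\le t<M-1$, substitution shows that $f_{ij}=0$ at the nominal exponents, and that each maximum compares two distinct integers. So $f=A\delta$ on the cube, for a square matrix $A$ that depends only on $n$.

The last column of the table shows how a free vehicle's own exponents enter its three functions. In every row these three forms are linearly independent. Every partner is fixed or comes earlier in the sequence. Hence $A$ is block triangular and invertible.

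*The collision condition.* Let $T$ be the largest value of $X_i+X_j$ on the cube. Note that every $\Theta$ is at most $1/2$. Given $\Lambda$, take $c_0$ so small that no heading changes by more than half of its $\Theta$ during $[0,T]$. Each vehicle then advances along the east–west axis at a rate in $[1/2,\nu]$. It moves laterally, north if eastbound and south if westbound, at a rate in $[\Theta/4,\,2\nu\Theta]$.

Under its assigned maneuver, a pair therefore reaches equal east coordinates at a unique time in $[0,T]$. This time depends continuously on $\delta$ and lies between $(X_i+X_j)/(2\nu)$ and $X_i+X_j$. Let $B_{ij}$ be the sum of the two lateral distances covered by then. The pair collides if $B_{ij}=Y_i+Y_j$, and

$$\frac1{8\nu}\le\frac{B_{ij}}{(\Theta_i+\Theta_j)(X_i+X_j)}\le2\nu.$$

A sum of two positive numbers is within a factor of two of their maximum. Consequently

$$\log_\Lambda\frac{B_{ij}}{Y_i+Y_j}=(A\delta)_{ij}+\epsilon_{ij}(\delta),\qquad|\epsilon_{ij}|\le\log_\Lambda(16\nu),$$

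with $\epsilon$ continuous. Choose $\Lambda$ so that $\|A^{-1}\|_\infty\log_\Lambda(16\nu)\le1/4$. Then $\delta\mapsto-A^{-1}\epsilon(\delta)$ maps the cube into itself. At a fixed point, every maneuver leads to a collision.

*The spacing.* Vehicles with opposite directions start in opposite half planes. Vehicles with the same direction have distinct nominal integer pairs $(a,\xi)$, so their positions are distinct throughout the cube. By compactness, $\operatorname{sep}\ge cr$ in the original units, where $c$ depends only on $n$ and $\nu$.

For general $k$, place $\lfloor k/n\rfloor$ translated copies and the leftover vehicles far apart. Apply the same fixed point argument to the product of the cubes. ∎

### B. Upper Bound

**Theorem 6.** *If $v_{min}<v_{max}$ and $D_s\le r$, then $R_0(k,3k-2)\le Cr^{5/6}D_s^{1/6}$, where $C$ depends only on $\nu$.*

*Proof.* Put $m=3k-2$, $\varrho=\nu r$, $\bar v=(v_{max}+v_{min})/2$, and $v_d=(v_{max}-v_{min})/2$. Let $L=C_1\varrho^{5/6}D_s^{1/6}$, with $C_1\ge6$ chosen below. Then $L\ge6D_s$. We may assume $L\le\varrho$, since otherwise the level turn certifies spacing $5L$.

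All maneuvers use $\omega_i=v_i/\varrho$ and $v_1=\bar v$. The centers $c_i=p_i+\varrho n(\theta_i)$ are then constant. The phases $u_i=\varrho(\theta_i-\theta_1)$, taken modulo $2\pi\varrho$, satisfy $\dot u_i=v_i-\bar v$. By the triangle inequality,

$$|p_i-p_j|\ge\Big|\,|c_i-c_j|-2\varrho\,\big|\sin\tfrac{u_i-u_j}{2\varrho}\big|\,\Big|. \tag{6}$$

*Boxes.* Consider the $3k-3$ coordinates of $c_i-c_1$ and $u_i$ for $i\ge2$. Give the center coordinates mesh $D_s$. Give the phases a mesh $b$ that divides $2\pi\varrho$ and satisfies

$$\frac{Lv_d}{8v_{max}}\le b\le\frac{Lv_d}{4v_{max}}.$$

For maneuver $l$, delete from each axis the values whose ratio to the mesh has fractional part in $((l-1)/m,\,l/m)$. What remains is a union of uniformly separated closed boxes. Each coordinate of a state is deleted for at most one $l$, so every state lies in a box of some maneuver.

*Targets.* In each box that contains a state with $\operatorname{sep}\ge L$, fix one such state, with centers $c_i^\circ$. Set $u_1^*=0$. We choose phases $u_2^*,\dots,u_k^*$ in the box, one at a time, so that the right side of (6) at $(c^\circ,u^*)$ is at least $6D_s$ for every pair.

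An earlier vehicle $j$ restricts $u_i^*$ only if $|c_i^\circ-c_j^\circ|<2\varrho+6D_s$. The two vehicles are then within $5\varrho$ in the fixed state. By packing disks of radius $L/2$, there are at most $121\varrho^2/L^2$ such $j$.

On either monotone half of its period, the function $2\varrho|\sin(u/2\varrho)|$ changes by at least

$$2\varrho\big(1-\cos(t/2\varrho)\big)\ge\frac{2t^2}{\pi^2\varrho}$$

over an interval of length $t$. So each $j$ excludes phases of total length at most $2\pi\sqrt{6\varrho D_s}\le16\sqrt{\varrho D_s}$. The excluded length is at most $1936\varrho^{5/2}D_s^{1/2}/L^2=1936L/C_1^3$, and the available length is at least $3b/4$. The choice is therefore possible once $C_1$ is large in terms of $\nu$.

*Feedback.* On each such box use $v_i=\bar v+v_d\operatorname{sat}((u_i^*-u_i)/D_s)$. This is Lipschitz on the union of these boxes for a fixed $l$. Extend it by McShane's theorem and clip it to $[v_{min},v_{max}]$.

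Each of these boxes is invariant. Start in one with $\operatorname{sep}\ge L$. Up to time $b/v_d$, distances are at least $L-2v_{max}b/v_d\ge L/2\ge D_s$. Afterward $|u_i-u_i^*|\le D_s$ for all $i$, and $c_i-c_j$ is within $2\sqrt2D_s$ of $c_i^\circ-c_j^\circ$. By (6), distances are then at least $(6-2-2\sqrt2)D_s>D_s$. ∎

## VI. NUMERICAL VALUES

The simulation in [1] has $k=20$, $v_{min}=15$ m/s, $\omega_{max}=13^\circ$/s, $\zeta_{max}=3.9$ m/s, and $D_s=5$ m, so $r\approx66.1$ m. Theorems 1, 2, and 4 give the following values.

| Number of maneuvers | Best certified spacing |
|---|---|
| $1\le m\le10$ | exactly $4r+D_s\approx269.4$ m |
| $11\le m\le19$ | between $66.1$ m and $257.6$ m |

With the same actuator limits, Proposition 1 certifies 102 m for two vehicles and improves on the level turn for $k\le5$. The constants in Theorems 3 and 6 have not been optimized, and those theorems give a gain only at much larger values of $r/D_s$.

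## VII. CONCLUSION

In worst-case spacing, the single shared turn of [1] is as good as any library of up to $k/2$ locally Lipschitz maneuvers. For fixed $k$ and fixed actuator limits with $\zeta_{max}>0$, the certified spacing tends to zero with $D_s$ if and only if at least $k$ maneuvers are allowed. At a common altitude with variable speed, the corresponding number lies between $3k-20$ and $3k-2$.

We have not determined $R(k,m)$ exactly for $k/2<m<k$, the additive constant in the planar count, or whether the exponents in Theorems 3 and 6 are optimal. Smooth barrier functions are supplied only in Proposition 1. The other constructions give Lipschitz maneuvers, possibly with large Lipschitz constants, and we do not claim that their functions $h^{ij}$ are differentiable.

## Appendix

### Two Conflicts Under the Level Turn

**Lemma 1.** *Let $\mu=2+\sqrt3$. If $g_{12}<D'$ and $g_{13}<D'$, then two of the vehicles $1,2,3$ are at horizontal distance at most $\mu r+2D'$.*

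*Proof.* Suppose all three distances exceed $\mu r+2D'$. After turning through the angle $\pi+2\alpha$, where $|\alpha|\le\pi/2$, vehicle $i$ has been displaced by $2r\cos\alpha\;n(\theta_i+\alpha)$. Write $\theta_j=\theta_1+\pi+2\beta$ modulo $2\pi$, with $|\beta|\le\pi/2$. The displacement of vehicle 1 minus that of vehicle $j$ is

$$4r\cos\alpha\cos\beta\;n(\theta_1+\alpha+\beta).$$

This vector has the form $r\rho\,n(\theta_1+\psi)$ with $0\le\rho\le2(1+\cos\psi)$. For $j=2,3$, the hypothesis gives such a vector $A_j$ within $D'$ of $p_j-p_1$. Hence $|A_2|$, $|A_3|$, and $|A_2-A_3|$ all exceed $\mu r$.

Let $q=\mu\sqrt3/2$ and $O=rq\,n(\theta_1)$. For either vector, $\rho>\mu$ and $\cos\psi\ge\rho/2-1$. Therefore

$$|A_j-O|^2/r^2=\rho^2+q^2-2q\rho\cos\psi\le(1-q)\rho^2+2q\rho+q^2.$$

The right side decreases for $\rho\ge\mu$ and equals $\mu^2/4$ at $\rho=\mu$. So $A_2$ and $A_3$ lie in a disk of diameter $\mu r$, which is a contradiction. ∎
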